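\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HTV}{\mathrm{HTV}}
\newcommand{\Hf}{\mathrm{H}\{f\}}
\newcommand{\dH}{\,\mathrm{d}H^{d-1}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}

\title{Computing the Hessian-Schatten Total Variation\\ One Hyperplane at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Aziznejad, Campos, and Unser for the Hessian-Schatten total variation (HTV) of a continuous and piecewise-linear (CPWL) function. The existing proofs first identify the Hessian as a measure on the facets of the partition and then evaluate the norm of this measure. We skip both stages by letting the domain vary. A one-dimensional cutoff shows that deleting a hyperplane from the domain lowers the HTV by the integral of the change of slope across that hyperplane. After finitely many deletions, the function is locally affine and its HTV is zero. The argument needs only integration by parts on a line, Fubini's theorem, and dominated convergence. It covers every dimension, every open domain, and every Schatten exponent $p\in[1,+\infty]$.
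\end{abstract}
\textbf{Key words:} Hessian-Schatten total variation, continuous and piecewise-linear functions, hyperplane arrangements, cutoff functions.

\section{Introduction}
A regression model $f:\R^d\to\R$ is commonly fitted by balancing its error on the data against a measure of its complexity. Aziznejad, Campos, and Unser \cite{ACU} proposed the Hessian-Schatten total variation (HTV) as such a measure. Their main result concerns continuous and piecewise-linear (CPWL) functions, the class generated by ReLU networks. If $f$ has gradient $\ba_n$ on the region $P_n$, then
\begin{equation}\label{Eq:Main}
\HTV_p(f)=\frac12\sum_{n=1}^N\sum_{k\in\mathrm{adj}_n}\|\ba_n-\ba_k\|_2\,H^{d-1}(P_n\cap P_k),
\end{equation}
where $\mathrm{adj}_n$ indexes the neighbors of $P_n$ and $H^{d-1}$ is the Hausdorff measure of dimension $d-1$ \cite[Theorem 4]{ACU}. This identity makes the HTV computable in learning schemes \cite{CAU,PGU}, and it has a spherical analogue \cite{Unser}.

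The proof in \cite{ACU} rotates the partition into general position, writes the Hessian as a sum of ``Dirac fences,'' and appeals to a separate theorem on the norms of such sums. The shortest proof that we know of is due to Ambrosio, Aziznejad, Brena, and Unser \cite[Remark 20]{AABU}. It obtains the Hessian measure from the Gauss-Green theorem and the theory of functions of bounded variation (BV). It then evaluates the norm with \cite[Proposition 9]{AABU}, whose proof combines a polar decomposition, Lusin's theorem, Schatten duality, and mollification. The Gauss-Green route is also taken for the first-order variation of piecewise-constant functions in \cite[Proposition S.1]{HGT}.

In this paper, we prove \eqref{Eq:Main} without determining the Hessian on $\Omega$ at all. Instead, we delete from the domain, one after the other, the hyperplanes that bound the regions, and we record how much HTV is lost each time. This removes three parts of the earlier arguments.
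\begin{enumerate}
\item There is no integration by parts over a polyhedron, and hence no Gauss-Green theorem and no summation of oriented boundaries. Each step involves one hyperplane and one normal vector.
\item There is no theorem on the norm of a matrix-valued measure, or of a sum of such measures. Additivity comes from the fact that a compact set that misses a hyperplane also misses a thin slab around it.
\item There is no Schatten duality, and no need to show that $\ba_n-\ba_k$ is normal to the facet. The test matrix enters only through its action on one unit vector.
\end{enumerate}
The individual ideas have classical sources. Shrinking cutoffs are a usual way to derive jump conditions, and our deletion identity is an elementary instance of the gluing formula for BV functions \cite[Corollary 3.89]{AFP}, which we do not invoke. Induction by deletion is standard for hyperplane arrangements \cite{Zaslavsky}. That rank-one matrices explain the independence of $p$ was observed in \cite{ACU}. Our contribution is to reduce the whole of \eqref{Eq:Main} to this one identity and to prove it directly from the definition.

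Section \ref{sec:prelim} fixes the setting. We state the deletion identity in Section \ref{sec:HTV}, deduce \eqref{Eq:Main} in Section \ref{sec:closed}, and work out an example in Section \ref{sec:example}. The two remaining proofs form the appendices.

\section{Preliminaries}\label{sec:prelim}
We let $\Omega\subseteq\R^d$ be any nonempty open set, which includes the balls and the full space considered in \cite{ACU}. For an open set $U$, the symbol $\mathcal D(U)$ stands for the smooth functions with compact support in $U$, extended by zero. On a hyperplane, $H^{d-1}$ is the Lebesgue measure (the counting measure if $d=1$). We use the convention $0\cdot\infty=0$.

\subsection{Schatten Matrix Norms}
For $q\in[1,+\infty]$, $\|\mathbf A\|_{S_q}$ is the $\ell_q$ norm of the singular values of $\mathbf A\in\R^{d\times d}$. If $\bu$ is a unit vector and $\bv\in\R^d$, then
\begin{equation}\label{Eq:Schatten}
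\|\mathbf A\bu\|_2\le\|\mathbf A\|_{S_q}\qquad\text{and}\qquad\|\bv\bu^T\|_{S_q}=\|\bv\|_2.
\end{equation}
Indeed, $\|\mathbf A\bu\|_2$ is at most the largest singular value of $\mathbf A$, and the singular values of $\bv\bu^T$ are $\|\bv\|_2,0,\ldots,0$.

\subsection{Continuous and Piecewise-Linear Mappings}
\begin{definition}\label{Def:CPWL}
A continuous function $f:\Omega\to\R$ is CPWL if $\Omega$ is the union of regions $P_1,\ldots,P_N$ with pairwise disjoint interiors such that, for each $n$,
\begin{enumerate}
\item $P_n=Q_n\cap\Omega$, where $Q_n$ is an intersection of finitely many closed half-spaces and has a nonempty interior;
\item $f(\bx)=\ba_n^T\bx+b_n$ on $P_n$.
\end{enumerate}
\end{definition}
This spells out the partition into polytopes of \cite{ACU}, whose regions must be taken closed in $\Omega$ for $P_n\cap P_k$ to be their interface. Regions may be unbounded and need not meet face to face. The set $\mathrm{adj}_n$ consists of the $k\neq n$ with $H^{d-1}(P_n\cap P_k)>0$; adding other indices does not change \eqref{Eq:Main}.

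From now on, $f$ is CPWL. Let $L_1,\ldots,L_M$ be the distinct hyperplanes that bound the half-spaces in Definition \ref{Def:CPWL}, let $\Sigma$ be their union, and set
\begin{equation}\label{Eq:w}
w=\sum_{n<k}\|\ba_n-\ba_k\|_2\,\mathbbm 1_{P_n\cap P_k}.
\end{equation}
The right-hand side of \eqref{Eq:Main} is then $\int_\Omega w\dH$. A point of $\Omega\setminus\Sigma$ is interior to every region that contains it, so it lies in exactly one. Thus, on $\Omega\setminus\Sigma$, the function $f$ is locally affine, $\nabla f$ is bounded, and $w=0$.

We call a point of $L_m\cap\Omega$ \emph{regular} if it lies on no other $L_{m'}$. Since two distinct hyperplanes meet in an $H^{d-1}$-null set, almost every point of $L_m\cap\Omega$ is regular.

\begin{lemma}\label{Lem:Local}
Let $L$ be one of the $L_m$, with unit normal $\bu$. At every regular point $\by\in L$, the limits $\ba^\pm(\by)=\lim_{t\downarrow0}\nabla f(\by\pm t\bu)$ exist. Their difference $\bs=\ba^+-\ba^-$ is locally constant on the regular points of $L$ and satisfies $\|\bs\|_2=w$ there.
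\end{lemma}
See Appendix \ref{App:Local} for the proof.

\subsection{Generalized Hessian Operator}
The distributional Hessian of $f$ acts on $\bF=[F_{i,j}]\in\mathcal D(\Omega;\R^{d\times d})$ by
\begin{equation}\label{Eq:IBP}
\langle\Hf,\bF\rangle=\sum_{i,j=1}^d\int_\Omega f\,\partial_i\partial_jF_{i,j}\,\mathrm d\bx=-\int_\Omega\nabla f^T\Div\bF\,\mathrm d\bx,
\end{equation}
where $(\Div\bF)_i=\sum_j\partial_jF_{i,j}$. The first equality is the definition. For the second, note that almost every line parallel to the $i$th axis meets $\Sigma$ in finitely many points. Along such a line, $f$ is continuous and piecewise affine, so we may integrate by parts there and apply Fubini's theorem.

\section{The Hessian-Schatten Total Variation}\label{sec:HTV}
Our induction requires the HTV on open subsets of $\Omega$, as in \cite[Definition 7]{AABU}.

\begin{definition}\label{Def:HTV}
Let $p,q\in[1,+\infty]$ with $\frac1p+\frac1q=1$. For an open set $U\subseteq\Omega$, let $\mathcal B(U)$ be the set of $\bF\in\mathcal D(U;\R^{d\times d})$ with $\|\bF(\bx)\|_{S_q}\le1$ for all $\bx$. We put
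\[
\HTV_p(f;U)=\sup_{\bF\in\mathcal B(U)}\langle\Hf,\bF\rangle\in[0,+\infty].
\]
\end{definition}
By homogeneity, $\HTV_p(f;\Omega)$ is the quantity $\HTV_p(f)$ of \cite[Definition 6]{ACU}.

\begin{theorem}[Deletion of a Hyperplane]\label{Thm:Del}
For every open set $U\subseteq\Omega$, every $L\in\{L_1,\ldots,L_M\}$, and every $p\in[1,+\infty]$,
\begin{equation}\label{Eq:Del}
\HTV_p(f;U)=\HTV_p(f;U\setminus L)+\int_{U\cap L}w\dH.
\end{equation}
\end{theorem}
We prove this in Appendix \ref{App:Del}. No assumption is made on how the other hyperplanes cross $L$, and any of the terms may be infinite.

\section{Closed-Form Expression for the HTV of CPWL Functions}\label{sec:closed}
\begin{theorem}[{\cite[Theorem 4]{ACU}}]\label{Thm:Main}
Formula \eqref{Eq:Main} holds in $[0,+\infty]$ for every CPWL function $f:\Omega\to\R$ and every $p\in[1,+\infty]$.
\end{theorem}
\begin{proof}
Let $U_0=\Omega$ and $U_m=U_{m-1}\setminus L_m$. These sets are open, so $M$ applications of Theorem \ref{Thm:Del} give
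\[
\HTV_p(f)=\HTV_p(f;\Omega\setminus\Sigma)+\sum_{m=1}^M\int_{U_{m-1}\cap L_m}w\dH.
\]
The first term is zero because $f$ is locally affine on $\Omega\setminus\Sigma$. The sets $U_{m-1}\cap L_m$ partition $\Omega\cap\Sigma$, outside of which $w$ vanishes. Hence $\HTV_p(f)=\int_\Omega w\dH$, which is \eqref{Eq:Main}.
\end{proof}

\begin{remark}
The formula extends to the locally finite partitions of \cite[Definition 19]{AABU}. Apply Theorem \ref{Thm:Main} on $\Omega\cap\{\|\bx\|_2<R\}$ and let $R\to\infty$. The left-hand side converges because test functions have compact support, and the right-hand side by monotone convergence.
\end{remark}

\section{Illustration of Usage}\label{sec:example}
Consider the pyramid $f(\bx)=\max(1-|x_1|-|x_2|,0)$ on $\R^2$, for which there are six lines to delete. Each coordinate axis carries a change of slope of size $2$ along a segment of length $2$, so its deletion removes $4$ from the HTV. Each line $\pm x_1\pm x_2=1$ carries a change of size $\sqrt2$ along a segment of length $\sqrt2$, and removes $2$. Therefore $\HTV_p(f)=16$ for all $p$. The five points at which creases meet call for no separate analysis.

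\section{Conclusion}
We have derived the HTV of a CPWL function from a single identity, which describes the effect of deleting one hyperplane from the domain. The proof relies on no result of \cite{ACU} and on no BV theory. It also shows why the exponent plays no role: the Schatten norm is used only through \eqref{Eq:Schatten}, so any matrix norm on test functions with these two properties yields the same value.

\appendix
\section{Proof of Lemma \ref{Lem:Local}}\label{App:Local}
\begin{proof}
Take an open ball $B\subseteq\Omega$ centered at $\by$ that misses the other hyperplanes and the regions that do not contain $\by$. If $\by\in P_n$, then each half-space that defines $Q_n$ either contains $B$ or is bounded by $L$. Since $Q_n$ has a nonempty interior, $P_n\cap B$ is either $B$ or one of the two halves into which $L$ cuts $B$ (with $B\cap L$ included).

The regions cover $B$ and have disjoint interiors, which leaves two cases. If a single region meets $B$, then $\bs=\boldsymbol 0$ and $w=0$ on $B\cap L$. Otherwise exactly two regions meet $B$, say $P_n$ on the side of $\bu$ and $P_k$ on the other side. Then $\bs=\ba_n-\ba_k$ and $w=\|\ba_n-\ba_k\|_2$ on $B\cap L$.
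\end{proof}

\section{Proof of Theorem \ref{Thm:Del}}\label{App:Del}
\begin{proof}
Let $\bu$ and $\bs$ be as in Lemma \ref{Lem:Local}, and write points as $\by+t\bu$ with $\by\in L$ and $t\in\R$. Fix $\rho\in\mathcal D(\R)$ with $0\le\rho\le1$ and $\rho=1$ near $0$. For $\epsilon>0$, put $\rho_\epsilon(\by+t\bu)=\rho(t/\epsilon)$.

\medskip\noindent{\bf Step 1: Contribution of a Thin Slab.}
Let $\bF\in\mathcal B(U)$. We insert $\Div(\rho_\epsilon\bF)=\rho_\epsilon\Div\bF+\epsilon^{-1}\rho'(t/\epsilon)\bF\bu$ in \eqref{Eq:IBP} and substitute $t=\epsilon\tau$ in the second term. This gives
\[
\langle\Hf,\rho_\epsilon\bF\rangle=-\int_\Omega\rho_\epsilon\nabla f^T\Div\bF\,\mathrm d\bx-\int_L\int_\R\rho'(\tau)\,(\nabla f^T\bF\bu)(\by+\epsilon\tau\bu)\,\mathrm d\tau\dH(\by).
\]
Both integrands are bounded and have bounded support, uniformly in $\epsilon$, so dominated convergence applies as $\epsilon\to0$. The first one tends to $0$ off $L$. In the second one, for regular $\by$, the gradient tends to $\ba^+(\by)$ if $\tau>0$ and to $\ba^-(\by)$ if $\tau<0$. Since $\int_0^\infty\rho'=-1$ and $\int_{-\infty}^0\rho'=1$, we obtain
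\begin{equation}\label{Eq:Slab}
\lim_{\epsilon\to0}\langle\Hf,\rho_\epsilon\bF\rangle=J(\bF):=\int_{U\cap L}\bs^T\bF\bu\dH.
\end{equation}

\medskip\noindent{\bf Step 2: Splitting and Gluing.}
The function $(1-\rho_\epsilon)\bF$ belongs to $\mathcal B(U\setminus L)$, so that
\[
\langle\Hf,\bF\rangle\le\HTV_p(f;U\setminus L)+\langle\Hf,\rho_\epsilon\bF\rangle.
\]
Conversely, let $\bG\in\mathcal B(U\setminus L)$. For small $\epsilon$, the cutoff $\rho_\epsilon$ vanishes on the compact support of $\bG$. Then $\bG+\rho_\epsilon\bF\in\mathcal B(U)$, so that
\[
\langle\Hf,\bG\rangle+\langle\Hf,\rho_\epsilon\bF\rangle\le\HTV_p(f;U).
\]
In both inequalities, we let $\epsilon\to0$ by \eqref{Eq:Slab} and then take the supremum over $\bF$ and $\bG$. The outcome is
\[
\HTV_p(f;U)=\HTV_p(f;U\setminus L)+\sup_{\bF\in\mathcal B(U)}J(\bF).
\]

\medskip\noindent{\bf Step 3: Value of the Supremum.}
By \eqref{Eq:Schatten} and Lemma \ref{Lem:Local}, $\bs^T\bF\bu\le w$ almost everywhere on $U\cap L$, so $J(\bF)\le\int_{U\cap L}w\dH$. For the reverse bound, let $V$ be the set of regular points of $U\cap L$ at which $\bs\neq\boldsymbol 0$; it is open in $L$. Given a compact set $K\subseteq V$, choose a smooth $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $K$, compactly supported in the open set $\{\by+t\bu\in U:\by\in V\}$. Define
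\[
\bF(\by+t\bu)=\psi(\by+t\bu)\,\frac{\bs(\by)\,\bu^T}{\|\bs(\by)\|_2}
\]
on that set, and $\bF=\boldsymbol 0$ elsewhere. This function is smooth because $\bs$ is locally constant, and it lies in $\mathcal B(U)$ by \eqref{Eq:Schatten}. It satisfies $J(\bF)=\int_V\psi w\dH\ge\int_Kw\dH$. As $K$ exhausts $V$, the last integral tends to $\int_Vw\dH=\int_{U\cap L}w\dH$. This proves \eqref{Eq:Del}.
\end{proof}

\end{document}
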